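# How Well Can the Credibility of a Party-Based Condorcet Election Be Estimated?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a party-based election, the credibility of the predicted winner is measured by MIN, the least number of voters who can overturn the prediction by changing parties. MIN is known to be polynomial-time computable for positional scoring rules and NP-hard for Copeland and Maximin. We prove hardness for a whole axiomatic class of rules and determine the best approximation ratio in that class.

Call a candidate a *favorite* if it loses only one pairwise contest, wins the others by the largest margins in the election, and its defeat lies on every majority cycle and is no heavier than some defeat of the opponent. For **every** Condorcet-consistent rule under which favorites win, MIN is NP-hard to approximate within $(1-\varepsilon)\ln m$, where $m$ is the number of candidates. Maximin is such a rule in the nonunique-winner model, and we approximate its MIN within $\ln m+3$. For Copeland, Schulze, Ranked Pairs, Kemeny, Slater and Black, even the ratio $n^{1-\varepsilon}$ is NP-hard, where $n$ is the number of voters. Condorcet consistency alone does not imply NP-hardness, even for single-valued rules, unless NP ⊆ P/poly.

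## Introduction

The result of a vote is often announced with a claim about how safe it is. Forecasters want to know how many defections it can survive, and auditors want to know how many errors it can absorb. Whether such claims can be checked efficiently depends on the voting rule, so this is a matter for the designer of the rule.

Guo, Shrestha and Yang (2014) posed the question for electorates that are divided into parties. Each party declares a ranking of the candidates, and these rankings predict a winner. A voter may defect, but only by adopting the ranking of another party. The parameter MIN is the least number of defections that falsifies the prediction. They showed that MIN is easy to compute for every positional scoring rule. It is also easy for the Condorcet rule, which decides nothing when there is no Condorcet winner. Two rules that always decide, Copeland and Maximin, make it NP-hard.

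This leaves the designer's main question open. Is the hardness an accident of these two rules, so that a better Condorcet-consistent rule would avoid it? If not, which rule allows the best estimate of MIN?

We answer these questions for rules that resolve one simple kind of majority cycle in the expected way. Suppose that $p$ loses only to $q$, that $p$ beats everybody else by a landslide, and that there would be no cycle without this one defeat. A rule has two obvious reasons to prefer $p$ to $q$. One is that $q$ suffers a defeat at least as heavy, in which case we call $p$ a *favorite*. The other is that $q$ suffers a great many defeats. We prove that accepting either reason makes MIN hard to approximate. The following results hold with one destination party and with many.

1. For every Condorcet-consistent rule under which favorites win, the ratio $(1-\varepsilon)\ln m$ is NP-hard. If $p$ is required to win only when the defeat of $q$ is strictly heavier, the bound is $(\frac12-\varepsilon)\ln m$. We do not assume anonymity, neutrality, monotonicity or efficient winner determination.
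2. Maximin attains the ratio $\ln m+3$. In the nonunique-winner model it is therefore asymptotically optimal among all Condorcet-consistent rules under which favorites win, unless P = NP.
3. For every Condorcet-consistent rule that accepts the second reason, the ratio $n^{1-\varepsilon}$ is NP-hard. This covers Kemeny, Slater and Black. We prove the same bound for Copeland, Schulze and Ranked Pairs. A finite MIN lies between $1$ and $n$, so the exponent is the worst possible.

These bounds also limit what can be certified. Unless NP = coNP, under each of these rules there are credible predictions whose credibility has no short proof, even up to the stated factor. We also show that some assumption beyond Condorcet consistency is needed, unless NP ⊆ P/poly.

## Related Works

Guo, Shrestha and Yang (2014) prove exact NP-hardness of MIN by a separate reduction for each rule and do not consider approximation. Their model complements that of Perek et al. (2013), in which one fixed party loses voters.

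If defectors may cast arbitrary votes, MIN becomes the *margin of victory*. Xia (2012) proved it NP-hard for Copeland, Maximin and Ranked Pairs, and Parkes and Xia (2012) treated Schulze. The margin of victory can be approximated within $2$ for Maximin and within $O(\log m)$ for Copeland (Xia 2012; see also Dey and Narahari 2015). Our results show that neither guarantee survives the restriction to existing parties, unless P = NP.

Other approximability results also concern individual rules. Elkind and Faliszewski (2010) give logarithmic bounds for shift bribery under Maximin. Bui et al. (2025) show that constructive voter control is inapproximable for the Condorcet rule. Hillebrand et al. (2026) prove $n^{1-\varepsilon}$-hardness for the margin of victory of STV.

It is easy to decide whether a Condorcet winner can lose that status. A reduction for MIN that works for many rules must therefore pass through elections without a Condorcet winner, and it must keep all of them simple. To do so, we insert one candidate into caterpillar group-separable preferences, a domain used for hardness proofs by Faliszewski, Karpov and Obraztsova (2020). We also use the standard analysis of greedy covering (Wolsey 1982) and the construction of majority graphs from pairs of nearly opposite votes (McGarvey 1953; Erdős and Moser 1964).

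## Preliminaries

An election has $m\ge2$ candidates and $n$ voters, listed one by one, each with a linear order over the candidates. Let $N(x,y)$ be the number of voters preferring $x$ to $y$, and let $D(x,y)=N(x,y)-N(y,x)$. If $D(x,y)>0$, then $x$ *beats* $y$, and the *majority graph* has an arc $x\to y$ with *margin* $D(x,y)$. A *Condorcet winner* beats everybody else. A rule is *Condorcet-consistent* if a Condorcet winner is always its only winner. Changing one vote changes each $D(x,y)$ by at most $2$.

We refer to the following rules.

- *Maximin* maximizes $\min_{y\ne x}N(x,y)$.
- *Copeland$^\alpha$* awards $1$ point per victory and $\alpha$ points per tie.
- *Kemeny* elects the top candidates of the rankings that contradict arcs of least total margin. *Slater* does the same with unit margins.
- *Black* elects the Condorcet winner if there is one, and otherwise maximizes $\sum_y D(x,y)$.
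- *Schulze* defines the strength of a path as its least margin. It elects $x$ if, for every $y$, the strongest path from $x$ to $y$ is at least as strong as every path back.
- *Ranked Pairs* examines the arcs by nonincreasing margin, locks each arc that closes no cycle of locked arcs, and elects the source. A candidate is a winner if it is elected under some order of equal margins.

The voters are partitioned into *parties*, and all members of a party have the same preference. In a *switch*, one voter joins another party and adopts its preference. In the *one-destination model* all switching voters join the same party. The *multiple-destination model* has no such restriction. A candidate *wins* if it is the only winner (*unique-winner model*) or one of the winners (*nonunique-winner model*).

> **MIN**
> **Input:** An election with parties and a candidate $p$ who wins it.
> **Task:** Find the least number of switches after which $p$ does not win ($\infty$ if there is none).

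We say that MIN is *NP-hard to approximate within* $\rho$ if, given also an integer $h$, it is NP-hard to distinguish MIN $\le h$ from MIN $>\rho h$.

**Definition.** In an election without pairwise ties and without a Condorcet winner, $p$ is a *front-runner* with *challenger* $q$ if the following hold.

- (F1) $q$ beats $p$, and $p$ beats all other candidates.
- (F2) Every arc leaving $p$ has a larger margin than every arc not leaving $p$.
- (F3) Deleting the arc $q\to p$ makes the majority graph acyclic.

A front-runner is a *favorite* if $D(c,q)\ge D(q,p)$ for some $c$. It is a *strict favorite* if $D(c,q)>D(q,p)$ for some $c$.

A rule *respects (strict) favorites* if every (strict) favorite wins. A rule *counts defeats* if there is a positive integer $r$ such that a front-runner wins whenever its challenger is beaten by more than $n^r$ candidates.

Respecting favorites is a very restricted case of Condorcet's advice to break a cycle at its weakest link. The conditions say nothing about elections without a front-runner. The next proposition, proved in the Appendix, shows that they are widely satisfied.

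**Proposition 1.**

1. *Maximin, Schulze, Ranked Pairs, Kemeny and Black respect strict favorites in both winner models, and respect favorites in the nonunique-winner model.*
2. *In the nonunique-winner model, every rule that maximizes a symmetric nondecreasing function of $(D(x,y))_{y\ne x}$ respects favorites. This includes Copeland$^\alpha$.*
3. *Kemeny, Slater and Black count defeats in both winner models.*
4. *A rule that depends only on the unweighted majority graph and respects strict favorites also counts defeats.*

All our reductions start from the following problem.

> **SET COVER**
> **Input:** A set $U$, a family $\mathcal S$ of subsets with union $U$, and an integer $k\ge1$.
> **Question:** Is the least size $\mathrm{opt}$ of a subfamily covering $U$ at most $k$?

For every $\delta>0$, it is NP-hard to distinguish $\mathrm{opt}\le k$ from $\mathrm{opt}>(1-\delta)k\ln|U|$ (Dinur and Steurer 2014). We may assume that $k<|\mathcal S|$ and that $|U|$ exceeds any given constant. By taking two disjoint copies, we may also assume that $k$ is even. In particular, it is NP-hard to distinguish $\mathrm{opt}\le k$ from $\mathrm{opt}>2k+1$.

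| Condorcet-consistent rule | NP-hard ratio | Achievable ratio |
|---|---|---|
| Any rule respecting favorites | $(1-\varepsilon)\ln m$ | |
| Any rule respecting strict favorites | $(\frac12-\varepsilon)\ln m$ | |
| Maximin | $(1-\varepsilon)\ln m$ | $\ln m+3$ |
| Any rule counting defeats | $n^{1-\varepsilon}$ | $n$ (trivial) |
| Copeland$^\alpha$, Schulze, Ranked Pairs | $n^{1-\varepsilon}$ | $n$ (trivial) |

*Table 1: The approximability of MIN.*

**Remarks:** Throughout, $0<\varepsilon<\frac12$ is an arbitrary constant. Unless stated otherwise, each theorem is proved for both destination models and both winner models. A hypothesis on a rule refers to the winner model in use. For an ordered set $S$, we write $\overrightarrow S$ for its elements in increasing order and $\overleftarrow S$ for the reverse.

## The Complexity of Approximating MIN

We first give the algorithm for Maximin and then the general lower bound.

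**Theorem 1.** *For Maximin, MIN can be approximated within $\ln m+3$ in polynomial time.*

**Proof.** If all parties rank $p$ first, then MIN $=\infty$. Otherwise $j=$ MIN is finite, because everybody can join a party that does not rank $p$ first. Put $\tau=0$ in the unique-winner model and $\tau=1$ in the other model. Then $p$ fails to win exactly when there are candidates $q,w\neq p$ with
$$N(q,c)-N(p,w)\ge\tau\quad\text{for all }c\ne q. \tag{1}$$
Fix an optimal solution, which moves distinct voters $v_1,\dots,v_j$ to parties $t_1,\dots,t_j$, and fix $q,w$ satisfying (1) afterwards. We may assume that some party prefers $w$ to $p$. Otherwise $N(p,w)=n$, and any other choice of $w$ also satisfies (1).

Call a voter *useful* if the voter initially prefers $p$ to $w$. Call a party *useful* if it prefers $w$ to $p$. In the multiple-destination model, let $T$ be the set of useful parties. In the one-destination model, let $T$ consist of the optimal destination if it is useful, and of any one useful party otherwise. The algorithm tries all choices of $q,w,T$ and returns the best result.

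Let $[\cdot]$ denote a truth value in $\{0,1\}$. Moving $v$ to $t$ changes the left side of (1) by
$$[c\succ_v q]+[p\succ_v w]+[q\succ_t c]+[w\succ_t p]-2.$$
Define
$$\beta_v(c)=[c\succ_vq]\,[p\succ_vw],\qquad \gamma_t(c)=[q\succ_tc]\,[w\succ_tp].$$
The change is at most $\beta_v(c)+\gamma_t(c)$, with equality if $v$ and $t$ are both useful. In particular, a move between a useful voter and a useful party harms none of the inequalities (1).

Let $d(c)=\max\{0,\tau-N(q,c)+N(p,w)\}$ be the current demand of $c$, and let $R=\sum_{c\ne q}d(c)$. While $R>0$ and an unmoved useful voter exists, the algorithm moves such a voter to a party in $T$, choosing the move that lowers $R$ most. If it stops with $R=0$, then (1) holds. If it runs out of useful voters, then $p$ has score $0$, whereas the top candidate of any vote has a positive score. In both cases $p$ does not win.

It remains to count the moves. Initially $d(c)\le\sum_i(\beta_{v_i}(c)+\gamma_{t_i}(c))$, so $R\le2jm$. Once the algorithm has moved a set $F$ of voters,
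$$d(c)\le\sum_{i:\,v_i\notin F}\beta_{v_i}(c)+\sum_i\gamma_{t_i}(c).$$
Suppose the algorithm has not stopped. Replace each $v_i$ that is moved or not useful by an unmoved useful voter, allowing repetitions. Replace each $t_i\notin T$ by a member of $T$; such a party $t_i$ is not useful, so $\gamma_{t_i}=0$. We obtain $j$ moves, each available on its own, whose nonnegative gains add up to at least $d(c)$ for every $c$. Hence one of them lowers $R$ by at least $R/j$.

After $\lceil j\ln(2m)\rceil$ moves we therefore have $R\le j$, and each further move lowers $R$ by at least $1$. The total is at most $j\ln(2m)+1+j\le j(\ln m+3)$. ∎

The lower bounds use two kinds of votes. Let the candidates be $p$, $q$ and an ordered set $Q=\{c_1,c_2,\dots\}$. For a *label* $S\subseteq Q$, define
$$A_S:\quad p\succ\overrightarrow S\succ q\succ\overleftarrow{Q\setminus S},$$
$$B_S:\quad \overrightarrow{Q\setminus S}\succ q\succ p\succ\overleftarrow S.$$
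We name a party after its vote. If all parties are of these kinds, then so are all votes after any switches.

**Lemma 1.** *Consider an election with an odd number of votes, all of these two kinds. Let $a_c$ and $b_c$ count the $A$-votes and the $B$-votes whose label contains $c$. Then, for all $c\in Q$,*
$$D(c,q)=D(q,p)+2(a_c-b_c),\qquad D(p,c)=2b_c-D(q,p).$$
*Suppose in addition that*
$$\min_{c\in Q}D(p,c)>\max_{x\ne q}|D(x,q)|. \tag{2}$$
*If $p$ beats $q$, then $p$ is the Condorcet winner. If $q$ beats $p$ and somebody beats $q$, then $p$ is a front-runner with challenger $q$.*

**Proof.** Let there be $a$ votes of kind $A$ and $b$ of kind $B$. Then $N(q,p)=b$, $N(c,q)=a_c+b-b_c$ and $N(p,c)=a+b_c$, which gives the identities.

For $i<j$, a vote ranks $c_i$ above $c_j$ exactly when it ranks $c_i$ above $q$. Thus $D(c_i,c_j)=D(c_i,q)$. Under (2), $p$ beats all of $Q$, and (F2) holds if $q$ beats $p$. Each $c_i$ either beats all of $c_{i+1},c_{i+2},\dots,q$ or loses to all of them. Hence no cycle avoids $p$, as its member of least index shows. A cycle through $p$ must use $q\to p$, which gives (F3). ∎

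**Theorem 2.** *Let a Condorcet-consistent rule be given. If it respects favorites, then MIN is NP-hard to approximate within $(1-\varepsilon)\ln m$. If it respects strict favorites, then MIN is NP-hard to approximate within $(\frac12-\varepsilon)\ln m$. Both bounds hold even when $p$ is the Condorcet winner of the input.*

**Proof.** Let $(U,\mathcal S,k)$ be an instance of SET COVER with $k$ even. Put $\kappa=1$ in the one-destination model and $\kappa=2$ in the multiple-destination model. The construction has parameters $\sigma\in\{0,1\}$ and $\lambda\in\{1,2\}$. Set $h=\lambda k/\kappa$, $W=2|\mathcal S|+h+1$ and $Q=U$, so that $m=|U|+2$. The parties are:

- $A_S$ and $B_S$ with $W$ voters each, for every $S\in\mathcal S$;
- $A_{\{c\}}$ with $\sigma$ voters, for every $c\in U$ (omitted if $\sigma=0$);
- $A_\emptyset$ with $2h$ voters and $B_\emptyset$ with $\sigma|U|+1$ voters.

The number of voters is odd. Initially,
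$$D(q,p)=1-2h,\qquad a_c-b_c=\sigma,\qquad D(p,c)\ge2W+1,$$
so $p$ is the Condorcet winner. After at most $|\mathcal S|$ switches, the left side of (2) is at least $2|\mathcal S|+2h+3$ and the right side is at most $2|\mathcal S|+2h+1$. Thus (2) still holds.

**Claim 1.** *If $\mathrm{opt}\le k$, then $h$ switches suffice to reach $D(q,p)=1$ and $D(c,q)\le1+2\sigma-2\lambda$ for all $c\in U$.*

Take a cover with exactly $k$ sets and list each of its sets $\lambda$ times. The list has $\kappa h$ entries. If $\kappa=1$, move one voter from $A_S$ to $B_\emptyset$ for every entry $S$. If $\kappa=2$, split the list into pairs $(S,S')$ and move one voter from $A_S$ to $B_{S'}$ for every pair. Each switch raises $D(q,p)$ by $2$. Each entry $S$ lowers $a_c-b_c$ by $1$ for all $c\in S$. The claim follows from Lemma 1.

**Claim 2.** *After any $j<(\mathrm{opt}-1)/\kappa$ switches, $p$ is the Condorcet winner or a favorite. If $\sigma=1$, then $p$ is the Condorcet winner or a strict favorite.*

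Since $j\le|\mathcal S|$, inequality (2) holds. At most $\kappa j+1<\mathrm{opt}$ parties lose or gain voters, and every label is contained in a member of $\mathcal S$. So some $c\in U$ lies in none of the labels of these parties. For this $c$ we still have $a_c-b_c=\sigma$, and hence $D(c,q)=D(q,p)+2\sigma$. The claim follows from Lemma 1.

For a rule that respects favorites, take $(\sigma,\lambda)=(0,1)$. For a rule that respects strict favorites, take $(\sigma,\lambda)=(1,2)$. In both cases, if $\mathrm{opt}\le k$, then Claim 1 makes $q$ the Condorcet winner, so MIN $\le h$. If $\mathrm{opt}>(1-\delta)k\ln|U|$, then Claim 2 gives
$$\frac{\text{MIN}}{h}\ge\frac{\mathrm{opt}-1}{\lambda k}>\Big(\frac1\lambda-\varepsilon\Big)\ln m$$
for small $\delta$ and large $|U|$. ∎

**Theorem 3.** *For Maximin, MIN is NP-hard to approximate within $(1-\varepsilon)\ln m$.*

**Proof.** In the nonunique-winner model, apply Proposition 1 and Theorem 2. In the unique-winner model, use the same construction with $(\sigma,\lambda)=(1,1)$. Claim 1 gives $D(p,q)=-1$ and $D(q,x)\ge-1$ for all $x\ne q$, so $p$ is no longer the only winner. Maximin respects strict favorites, so Claim 2 gives the same gap as above with $\lambda=1$. ∎

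Consequently, if P ≠ NP, the best ratio available to any Condorcet-consistent rule that respects favorites is $(1+o(1))\ln m$ in the nonunique-winner model, and Maximin attains it. Among Condorcet-consistent rules that respect strict favorites, Maximin is optimal up to a factor $2+o(1)$ in both winner models.

## The Complexity of MIN beyond Maximin

Theorem 1 works because useful moves never do harm. Other rules can impose upper and lower bounds on party sizes at the same time, and then additional switches need not help. The following system of bounds is the source of the larger gap.

Let $(U,\mathcal S,k)$ be an instance of SET COVER. Put $s=|U|+|\mathcal S|$ and $M=s^{\lceil3/\varepsilon\rceil}$. Introduce the following variables:

- $x_S$ for $S\in\mathcal S$, with initial value $2$;
- $z$, with initial value $2k-1$;
- $g_1,\dots,g_M$, with initial value $1$;
- $g'_1,\dots,g'_M$, with initial value $2k+1$.

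The sum of the initial values is $Y=O(Ms)$. We distinguish two families of sets of variables:

- The *high sets* are $\{g'_i\}$ for each $i$, and $\{z\}\cup\{x_S:e\in S\}$ for each $e\in U$.
- The *low sets* are $\{z,g_i\}$ for each $i$, and $\{x_S:S\in\mathcal S\}$.

For an assignment $y$ of nonnegative integers, let $y(X)$ be the sum over $X$. Call $y$ *separated* if all low sums are at most $2k$ and all high sums are at least $2k+1$. Call $y$ *inverted* if some low sum is strictly larger than some high sum. The initial assignment is inverted, because $2|\mathcal S|>2k+1$.

**Lemma 2.** *If $\mathrm{opt}\le k$, then a separated assignment can be reached by lowering values by a total between $1$ and $2s$. If $\mathrm{opt}>2k+1$, then every assignment that differs from the initial one in fewer than $M$ variables is inverted.*

**Proof.** For the first statement, set $x_S$ to $0$ for all $S$ outside a cover of size at most $k$.

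For the second, suppose that such an assignment is not inverted. Some $g_i$ and some $g'_j$ have their initial values. Comparing the high set of $e$ with $\{z,g_i\}$ gives $\sum_{S\ni e}y(x_S)\ge1$ for every $e\in U$. Comparing $\{g'_j\}$ with the last low set gives $\sum_Sy(x_S)\le2k+1$. So the sets with $y(x_S)>0$ form a cover of size at most $2k+1$, a contradiction. ∎

In the next two reductions each variable becomes a party whose size is the value of the variable, and $n=O(Ms)$. Fewer than $M/2$ switches change fewer than $M$ of these sizes. We shall prove
$$\mathrm{opt}\le k\ \Rightarrow\ \text{MIN}\le2s,\qquad \mathrm{opt}>2k+1\ \Rightarrow\ \text{MIN}\ge M/2. \tag{3}$$
This suffices, because $n^{1-\varepsilon}=O(M/s^2)$ is less than $M/(4s)$ for large $s$.

**Theorem 4.** *MIN is NP-hard to approximate within $n^{1-\varepsilon}$ for every Condorcet-consistent rule that counts defeats, and for Copeland$^\alpha$ with $0\le\alpha\le1$. This holds even when $p$ is the Condorcet winner of the input.*

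**Proof.** Let the rule count defeats with exponent $r$. Put $W=Y+2k+M$ and $n=4W+1$. For every high or low set $X$, create $n^r+1$ candidates, called the *copies* of $X$. Let $H$ and $L$ consist of the copies of the high and of the low sets, and let $Q=H\cup L$.

The party of a variable $x$ casts the $A$-vote whose label consists of the copies of the high sets not containing $x$ and of the low sets containing $x$. There are four more parties:

| Party | $A_L$ | $B_H$ | $A_H$ | $B_L$ |
|---|---|---|---|---|
| Initial size | $W-2k$ | $W$ | $W+2k+1-Y$ | $W$ |

Altogether there are $n$ voters. Initially $D(q,p)=-1$ and $D(p,c)=2W+1$ for all $c\in Q$, so $p$ is the Condorcet winner.

At any moment, let $y$ give the sizes of the variable parties, and let $\theta$ be $n/2$ minus the total size of the parties $A_L$ and $B_H$ in the table. Counting votes shows that, for a copy $c$ of $X$,
$$D(q,c)=\begin{cases}2(y(X)-\theta)&\text{if $X$ is high,}\\ 2(\theta-y(X))&\text{if $X$ is low.}\end{cases} \tag{4}$$
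Initially $\theta=2k+\frac12$, so $|D(x,q)|\le2Y+4k+1$ for all $x\ne q$. Fewer than $M/2$ switches change each margin by less than $M$. Since $2W+1=(2Y+4k+1)+2M$, inequality (2) holds after such switches.

Suppose that $\mathrm{opt}\le k$. Lower the variable parties as in Lemma 2 and move the departing voters to $B_L$. This leaves $\theta$ unchanged, so $q$ beats all of $Q$ by (4). At least one $A$-vote has become a $B$-vote, so $q$ also beats $p$. Thus $q$ is the Condorcet winner and MIN $\le2s$.

Suppose that $\mathrm{opt}>2k+1$ and that fewer than $M/2$ voters switch. By Lemma 2 there are a low set $X$ and a high set $X'$ with $y(X)>y(X')$. Then $y(X)<\theta<y(X')$ is impossible, and $\theta$ is not an integer. By (4), all copies of $X$ or all copies of $X'$ beat $q$. By Lemma 1, $p$ is the Condorcet winner or a front-runner whose challenger has more than $n^r$ defeats. So $p$ wins, which proves (3).

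For Copeland$^\alpha$, take $r=1$ and insert a new candidate $p'$ directly below $p$ in every vote. If $\mathrm{opt}\le k$, then $q$ again becomes the Condorcet winner. In the other case, either $p$ is the Condorcet winner or $q$ beats $p$. If $q$ beats $p$, then $p$ has exactly one defeat and everybody else has at least two. Indeed, $p'$ loses to $p$ and $q$, the members of $Q$ lose to $p$ and $p'$, and $q$ loses to $n+1$ copies. There are no ties, so $p$ is the only winner. ∎

Like Maximin, Schulze and Ranked Pairs compare the sizes of margins. They compare them along whole paths, however, and this is enough to express Lemma 2.

**Theorem 5.** *MIN is NP-hard to approximate within $n^{1-\varepsilon}$ for Schulze, and for Ranked Pairs with any tie-breaking.*

The construction is given in the Appendix.

## The Role of the Assumptions

The Condorcet rule has an easy MIN because it refuses to decide. One might hope that every Condorcet-consistent rule that always decides is hard. The next theorem rules this out unless NP ⊆ P/poly. Its rule is artificial, non-uniform and not neutral.

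**Theorem 6.** *There is an anonymous, single-valued, Condorcet-consistent rule for which both the winner and MIN can be computed by polynomial-size circuits.*

Parties are what guarantees (F3) in Theorem 2. If (F3) is removed from the definition of a favorite, the construction also applies to arbitrary changes of votes.

**Theorem 7.** *Suppose that a Condorcet-consistent rule respects strict favorites even when (F3) is dropped from the definition. Then computing its margin of victory, the least number of arbitrary vote changes after which $p$ does not win, is NP-hard.*

Both proofs are in the Appendix. The proof of Proposition 1 does not use (F3) for Maximin, Schulze, Black or the rules in its second part. So Theorem 7 covers these three rules and, in the nonunique-winner model, every Condorcet-consistent rule in that second part.

## Conclusion

The hardness of MIN for Copeland and Maximin is an instance of a general obstruction. If P ≠ NP, a Condorcet-consistent rule that respects favorites cannot have its credibility estimated within $(1-\varepsilon)\ln m$. Maximin meets this bound, whereas Copeland, Schulze, Ranked Pairs, Kemeny, Slater and Black admit essentially no approximation.

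Three questions remain. The first is the factor $2$ between our bounds for rules that respect only strict favorites. The second concerns the rules of Nanson, Baldwin, Dodgson and Young, for which we make no claim. The third is whether the rule in Theorem 6 can be replaced by a natural one. Our results are worst-case bounds, and the reductions use an unbounded number of parties and candidates.

## Appendix

### Proof of Proposition 1

Let $p$ be a front-runner with challenger $q$, and put $\mu=D(q,p)\le n$. If $p$ is a favorite, let $c$ be a candidate with the largest value of $D(c,q)$.

*Part 2 and Maximin.* Let $p$ be a favorite, and sort each vector $(D(x,y))_{y\ne x}$. The least entry for $p$ is $-\mu$. Every other candidate has an entry of at most $-\mu$, and one below $-\mu$ if $p$ is strict. By (F2), the remaining entries for $p$ exceed all entries for other candidates. So the sorted vector of $p$ dominates all others. This proves part 2 and the statements about Maximin.

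*Black.* For a favorite, the domination is strict in the second entry, so $p$ alone has the largest sum. For any front-runner, the same argument compares $p$ with every $x\ne q$. The sum for $p$ exceeds the sum for $q$ by
$$-2\mu+\sum_{x\ne p,q}\big(D(p,x)-D(q,x)\big).$$
Every term of the sum is positive, and it exceeds $\mu$ if $x$ beats $q$. So two defeats of $q$ make $p$ the only winner.

*Schulze.* Every path into $p$ has strength at most $\mu$, and every arc leaving $p$ is stronger. The path $p\to c\to q$ has strength at least $\mu$ for a favorite, and more than $\mu$ for a strict favorite.

*Ranked Pairs.* By (F3), every arc examined before $q\to p$ is locked. These arcs include $p\to c$ and $c\to q$ under some tie-breaking for a favorite, and under every tie-breaking for a strict favorite. Then $q\to p$ is skipped and $p$ is elected.

*Kemeny and Slater.* By (F3), some ranking contradicts only $q\to p$. It starts with $p$ and costs $\mu$. A ranking that has $p$ above $q$ but not first costs more. A ranking that has $q$ above $p$ contradicts an arc on each of the arc-disjoint paths $p\to x\to q$. Its cost is at least $\mu$ if $p$ is a favorite. Its cost exceeds $\mu$ if $p$ is strict or if $q$ has more than $n$ defeats. With unit margins, the last statement gives the result for Slater.

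*Part 4.* The majority graph of an election with a front-runner $p$ can be realized with margin $1$ on $q\to p$, margin $5$ on the arcs leaving $p$, and margin $3$ elsewhere. To see this, start with one vote and add pairs of votes that change a single margin by $2$ (McGarvey 1953). In the new election $p$ is a strict favorite, so $p$ wins both elections. ∎

### Proof of Theorem 5

Let the high sets be $X_1,\dots,X_I$ and the low sets be $X'_1,\dots,X'_J$. The candidates are $p,q,o$, together with $u_i,v_i$ for $i\le I$ and $c_j$ for $j\le J$. The *critical arc* of $X_i$ is $u_i\to v_i$, and that of $X'_j$ is $c_j\to q$.

The party of a variable $x$ has a preference that agrees with the critical arc of $X$ exactly when $x\in X$. Such a preference exists because the critical arcs form a forest.

We assign levels to arcs as follows.

| Level | Arcs |
|---|---|
| 4 | $p\to o$; all $o\to u_i$; all $o\to v_i$; all $v_I\to c_j$; the *links* $q\to u_1$ and $v_i\to u_{i+1}$ for $i<I$ |
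| 3 | $v_I\to p$ |
| 2 | the critical arcs |
| 1 | $q\to p$ |

Put $E=Y+M$. We add auxiliary parties that together contribute $2\ell E$ to each arc of level $\ell$ and $0$ to all other pairs. Each of them will agree with all critical arcs or with none. Votes are written from best to worst, and $\vec u,\vec v,\vec c$ list candidates by increasing index.

For level 2, create two parties of $2E$ voters each, with the votes
$$c_1\cdots c_J\ q\ u_1v_1\cdots u_Iv_I\ p\ o\qquad\text{and}\qquad o\ p\ u_Iv_I\cdots u_1v_1\ c_J\cdots c_1\ q.$$
They agree with all critical arcs and cancel on all other pairs.

The remaining arcs form seven groups. For each group, the vote below agrees with all critical arcs and places each tail directly before the block of its heads.

| Group | Vote |
|---|---|
| $q\to p$; $p\to o$; all $o\to u_i$ (three groups) | $\vec c\ q\ p\ o\ \vec u\ \vec v$ |
| all $o\to v_i$ | $\vec c\ q\ p\ \vec u\ o\ \vec v$ |
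| $v_I\to p$ | $\vec u\ \vec v\ p\ \vec c\ q\ o$ |
| all $v_I\to c_j$ | $\vec u\ \vec v\ \vec c\ q\ p\ o$ |
| the links | $\vec c\ q\ u_1v_1\cdots u_Iv_I\ p\ o$ |

Form a second vote by reversing the first and moving each tail back to the position directly before its heads. The two votes agree only on the arcs of the group, so the second agrees with no critical arc. For a group of level $\ell$, create a party of $\ell E$ voters for each of the two votes. In total, $n=O(E)=O(Ms)$.

Consider the election after fewer than $M/2$ switches. Each margin differs by less than $E$ from the initial contribution of the auxiliary parties. Hence arcs of higher level have larger margins, and all unlisted arcs are weaker than $q\to p$. The critical arc of $X$ has margin $2(y(X)+G)-n$, where $G$ is the current total size of the auxiliary parties that agree with all critical arcs. So the critical arcs are ordered like the sums $y(X)$.

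By Lemma 2, statement (3) follows from the next claim. The claim also shows that $p$ wins initially.

**Claim 3.** *If $y$ is inverted, then $p$ is the only winner. If $y$ is separated, then $p$ is not a winner.*

We use two facts. First, $p$ reaches every candidate except $q$ along arcs of level 4. Second, a path from $q$ to $p$ or to some $c_j$ along arcs of level at least 2 must begin with $q,u_1,v_1,\dots,u_I,v_I$.

*Schulze.* Every arc into $p$ has level at most 3. So for each $x\ne p,q$, the strongest path from $p$ to $x$ is stronger than every path back. The strongest path from $p$ to $q$ has strength $\max_jD(c_j,q)$. The strongest path from $q$ to $p$ has strength $\min_iD(u_i,v_i)$. The former is larger if $y$ is inverted, and the latter is larger if $y$ is separated.

*Ranked Pairs.* The arcs of level 4 and the arcs $u_i\to v_i$ all agree with the order $p,o,q,u_1,v_1,\dots,u_I,v_I,\vec c$. Hence all arcs of level 4 are locked, after which $v_I\to p$ is skipped.

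If $y$ is inverted, then the first arc $c_j\to q$ to be examined precedes some arc $u_i\to v_i$. At that moment no locked path leads from $q$ to $c_j$, so $c_j\to q$ is locked. Now $p$ reaches everybody along locked arcs and is elected.

If $y$ is separated, then all arcs $u_i\to v_i$ are locked before any arc $c_j\to q$ is examined. All arcs $c_j\to q$ are therefore skipped. When $q\to p$ is examined, no locked arc enters $q$. So $q\to p$ is locked and $p$ is not elected. ∎

### Proof of Theorem 6

Fix $m$ and $n$, and number the candidates. Encode an election by the sorted list of its votes, using $b$ bits with $b$ polynomial in $m$ and $n$. The rule elects the Condorcet winner if there is one. Otherwise it elects $\chi(\mathcal E)\in\{1,2\}$, where $\mathcal E$ is the encoded election and $\chi$ is chosen below.

Merging parties with equal preferences does not change the set of reachable elections. So a question "is MIN $\le h$?" is specified by $\mathcal E$, $p$, a number $h\le n$ and the destination model. There are at most $2^{T-2}$ such questions, for some $T$ polynomial in $m$ and $n$. For a given question, let $Z$ be the set of elections that are reachable with at most $h$ switches and in which $p$ is not the Condorcet winner.

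We can list $\min\{|Z|,T\}$ distinct members of $Z$ in polynomial time, without using $\chi$. For each $w\ne p$, build a layered graph with one layer per party, in which an edge chooses the final size of that party. A node records four numbers for the parties processed so far: the voters lost, the voters gained, the number of parties that gained, and the contribution to $N(w,p)$. The graph has polynomial size. The reachable elections with $D(w,p)\ge0$ correspond bijectively to the paths that end in admissible nodes of the last layer. Delete dead ends and list up to $T$ paths for each $w$. This yields either $T$ distinct members of $Z$ or all of $Z$.

Let $\chi$ be given by one fixed bit of the value of a random polynomial of degree less than $T$ over the field with $2^b$ elements. Its values at any $T$ distinct points are independent and uniform. For a question with $|Z|\ge T$, the probability that $\chi$ is constant on the $T$ listed elections is $2^{1-T}$. By the union bound, some choice of $\chi$ is nonconstant on all these lists. Fix this choice and wire its description into the circuit.

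If $|Z|\ge T$, then some listed election has $\chi\ne p$. There $p$ does not win, so the answer is yes. If $|Z|<T$, evaluate the rule on all of $Z$. Trying every $h\le n$ determines MIN. ∎

### Proof of Theorem 7

Use the parties from the proof of Theorem 2, now with $h=2k$, $\sigma=h+1$ and $W=3h$. Initially $D(q,p)=1-2h$, $D(p,c)\ge6h+1$, and all margins within $U\cup\{q\}$ equal $3$, with every $c\in U$ beating $q$. After at most $h$ arbitrary vote changes, $D(p,c)\ge4h+1$ for all $c\in U$, and all other margins are at most $4h-1$.

Suppose that $\mathrm{opt}\le k$. For each set $S$ in a cover of size exactly $k$, replace two votes $A_S$ by votes that rank $q$ first. Then $D(q,p)=1$ and $D(c,q)\le-1$ for all $c\in U$. So $h$ changes make $q$ the Condorcet winner.

Suppose that $\mathrm{opt}>2k$ and that at most $h$ votes change. If $p$ still beats $q$, then $p$ is the Condorcet winner. Otherwise exactly $h$ votes have changed, all of them were $A$-votes, and $D(q,p)=1$. Some $c\in U$ lies in none of their labels. All these votes preferred $q$ to $c$, so $D(c,q)\ge3$ still holds. Thus $p$ satisfies every condition for a strict favorite except possibly (F3), and $p$ wins. ∎
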